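\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\comb}{\mathsf{comb}}
\DeclareMathOperator{\CReLU}{CReLU}
\DeclareMathOperator{\Sigmoid}{Sigmoid}

\title{Can a GNN notice one more leaf?\\ A short proof that bounded Pfaffian GNNs\\ do not express GC2 uniformly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) with ReLU activations express every query of the logic GC2 uniformly, that is, with one network for graphs of all sizes. \citet{KT} showed that this fails for bounded Pfaffian activations that converge superpolynomially fast, such as the sigmoid and $\tanh$. We give a short proof of their theorem that involves no error terms. If the numbers of children in a tree are allowed to be real, then a leaf attached to the root can be traded \emph{exactly} for a bounded change in the numbers of the other children. On a suitable tree, no such change moves the output by more than $\epsilon$. The rate of convergence plays no role, so the theorem holds for every bounded Pfaffian activation, including $\arctan$.
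\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) has finitely many parameters but accepts graphs of any size. It is therefore natural to ask which properties of vertices a single GNN can recognize on all graphs, a notion known as \emph{uniform expressivity}. The usual benchmark is graded modal logic, or GC2. \citet{Barcelo} proved that GNNs with sum aggregation and clipped ReLU activations express all of its queries. \citet{Grohe} observed that their construction adapts to the ReLU, and raised the question for the sigmoid and $\tanh$.

The answer depends on the activation, and trees of depth two have become the standard test inputs \citep{KB}. \citet{Khalife} used them to show that rational activations miss some GC2 queries. \citet{KT} then settled Grohe's question: with a bounded superpolynomial Pfaffian activation, no GNN uniformly expresses ``all my neighbors have degree at least two''. Theirs is the only proof of this theorem that we know of, and it is the one cited in the recent survey of \citet{KL}. It drives the network into saturation, splits the embeddings of five kinds of vertices into main terms and errors, and shows by a simultaneous induction that the five errors decay superpolynomially as two parameters of the tree grow.

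\textbf{Main contributions.} We replace this asymptotic analysis by one linear identity: the messages that the root receives from a leaf are a combination, with bounded coefficients, of the messages it receives from its other children. The proof needs no decay rates, Lipschitz constants or discussion of signs, and it treats embeddings of every dimension at once. It also removes the superpolynomial hypothesis. Like \citet{KT}, we rely on the o-minimality of Pfaffian functions. We add two textbook facts, cell decomposition and Krull's intersection theorem, each used once. When the activation converges fast at \emph{both} ends of the real line, which is the case the earlier argument handles (Remark~\ref{rem:tails}), our setup also gives a two-paragraph proof without these two facts.

The query, the use of trees of depth two and the treatment of the number of leaves as a real variable come from the works above. Real multiplicities appear in the study of analytic networks on multisets and measures by \citet{Amir}. The use of Noetherianity to get uniform bounds in a family of analytic functions goes back to \citet{Bautin}; see also \citet{FY}.

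Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:statement} states the theorem. Section~\ref{sec:proof} derives it from two lemmas, and Section~\ref{sec:discussion} discusses its limits. The appendices contain the textbook facts, the proofs of the two lemmas, and the optional shortcut for fast tails.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $\N=\{1,2,\ldots\}$, and $|\cdot|$ for the maximum norm. Graphs are finite, simple and undirected. Each vertex $v$ has a color $\lambda(v)\in\{1,\ldots,\ell\}$ and a set of neighbors $\mathcal N_G(v)$. The model is that of \citet{KT}.

\begin{definition}[GNN]
A \emph{neural network} with activation $\sigma:\R\to\R$ is a map $A_k\circ\sigma\circ\cdots\circ A_1\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts on each coordinate.\footnote{There is at least one hidden layer. This is also the convention of \citet[Appendix B]{KT}, whose proof uses that a network with a bounded activation is bounded.} A \emph{GNN} with $L$ iterations consists of neural networks $\comb_t:\R^{d_t}\times\R^{d_t}\to\R^{d_{t+1}}$ for $0\le t<L$, with $d_0=\ell$. It computes the embeddings
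\[
\xi^0(v,G)=e_{\lambda(v)},\qquad
\xi^{t+1}(v,G)=\comb_t\Big(\xi^t(v,G),\sum_{w\in\mathcal N_G(v)}\xi^t(w,G)\Big),
\]
where $e_1,\ldots,e_\ell$ is the standard basis of $\R^\ell$. Its \emph{output} is $\xi=\xi^L$.
\end{definition}

\begin{definition}[GC2]
The \emph{GC2 queries} are the formulas built from the true formula $\top$ and the color predicates by negation, conjunction and the quantifiers $\exists^{\ge N}y\,(E(x,y)\land\phi(y))$, where $E$ is adjacency. The truth value of a query $Q$ at a vertex $v$ of $G$ is denoted by $Q(v,G)\in\{0,1\}$.
\end{definition}

\begin{definition}[Pfaffian function, \citealp{Khovanskii}]
A function $\sigma:\R\to\R$ is \emph{Pfaffian} if it is the last member of a chain of analytic functions $f_1,\ldots,f_k:\R\to\R$ in which each $f_i'(x)$ is a polynomial in $x,f_1(x),\ldots,f_i(x)$.
\end{definition}

The functions $\tanh$, $\Sigmoid(x)=1/(1+e^{-x})$ and $\arctan$ are bounded and Pfaffian. Indeed, $\tanh'=1-\tanh^2$ and $\Sigmoid'=\Sigmoid\cdot(1-\Sigmoid)$, while $g=\arctan'$ satisfies $g'=-2xg^2$.

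\begin{definition}[Definability]
Fix a Pfaffian function $\sigma$. A subset of $\R^p$ is \emph{definable} if it is described by a first-order formula over $\R$ that uses $+$, $\cdot$, $<$, $\sigma$ and real constants. A map is definable if its graph is.
\end{definition}

Sums, products, compositions and partial derivatives of definable analytic maps are again definable and analytic. In particular, if $\sigma$ is bounded and Pfaffian, then every $\comb_t$ is bounded, analytic and definable.

\section{Statement of the contributions}\label{sec:statement}

\begin{definition}
A GNN with real output $\xi$ \emph{expresses a query $Q$ uniformly} if there is $\delta<1/2$ such that, on all graphs, $\xi(v,G)\ge1-\delta$ when $Q(v,G)=1$ and $\xi(v,G)\le\delta$ when $Q(v,G)=0$.
\end{definition}

From now on, $Q$ is the GC2 query
\[
Q(x):=\lnot\,\exists^{\ge1}y\,\Big(E(x,y)\land\lnot\,\exists^{\ge2}x\,\big(E(y,x)\land\top\big)\Big),
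\]
which says that $x$ has no neighbor of degree one.

\begin{theorem}\label{thm:main}
Let $\sigma:\R\to\R$ be bounded and Pfaffian, and let $\xi$ be the output of a GNN with activation $\sigma$. For every $\epsilon>0$ there are trees $T,T'$ of depth $2$, with roots $s,s'$, such that
\begin{enumerate}
\item[i)] $Q(s,T)=1$ and $Q(s',T')=0$;
\item[ii)] $|\xi(s',T')-\xi(s,T)|<\epsilon$.
\end{enumerate}
Moreover, $T'$ is obtained from $T$ by attaching one leaf to the root.
\end{theorem}

Uniform expressivity would keep the two outputs at least $1-2\delta$ apart, so we get the following.

\begin{corollary}
No GNN with a bounded Pfaffian activation, such as $\Sigmoid$, $\tanh$ or $\arctan$, expresses $Q$ uniformly.
\end{corollary}

These statements contain Theorem~3.2 and Corollary~3.3 of \citet{KT}, with the same query. Their theorem also assumes that $\sigma$ is \emph{superpolynomial}: it is non-constant, and $\sigma(z)-\sigma(+\infty)=O(z^{-p})$ for every $p$ as $z\to+\infty$.

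\begin{remark}\label{rem:tails}
That hypothesis concerns $+\infty$ only, but the earlier induction needs it at $-\infty$ as well. For example, $\sigma(z)=1/(1+\ln(1+e^{-z}))$ is bounded, superpolynomial and Pfaffian, with chain $e^{-z}$, $1/(1+e^{-z})$, $\ln(1+e^{-z})$, $\sigma$. In one iteration, a root of degree $m$ can compute $\sigma(-m)\sim1/m$, which is not a constant plus a superpolynomially small error. Theorem~\ref{thm:main} covers such activations too.
\end{remark}

\section{Bounded Pfaffian GNNs: Impossibility}\label{sec:proof}

We use two lemmas, both proved in Appendix~\ref{app:lemmas}. The first will trade a leaf for a bounded amount of other children. The second will provide a tree on which a bounded amount does not matter.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\varphi:\R\times\R^p\to\R^q$ be analytic and definable, and let $B\subset\R^p$ be compact. There are $K,C\in\N$ such that, for every $r\in B$,
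\[
\varphi(0,r)=\sum_{j=1}^K c_j\,\varphi(j,r)\qquad\text{for some }c\in[-C,C]^K.
\]
\end{lemma}

\begin{lemma}[Plateau]\label{lem:plateau}
Let $F:\R^K\to\R^p$ be bounded and definable, and let $C,\epsilon>0$. There is $n\in\N^K$ such that $|F(n+c)-F(n)|<\epsilon$ for all $c\in[-C,C]^K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T[n_0,\ldots,n_K]$ be the tree whose root has, for each $j$, exactly $n_j$ children that carry $j$ leaves each. All vertices have color $1$. The root satisfies $Q$ if and only if $n_0=0$. We call the sequence $r=(r_0,\ldots,r_L)$ of embeddings of the root its \emph{history}.

\medskip\noindent\emph{Step 1: real multiplicities.}
A child of the root sees the other branches only through the history. So we regard $r$ as a free variable and, for $x\in\R$, define $a_t(x,r)$ and $b_t(x,r)$ by
\begin{equation}\label{eq:child}
a_0=b_0=e_1,\qquad a_{t+1}=\comb_t(a_t,\;r_t+x\,b_t),\qquad b_{t+1}=\comb_t(b_t,\;a_t).
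\end{equation}
These are the update rules of a child with $x$ leaves and of each of its leaves. The map $\varphi=(a_0,\ldots,a_{L-1})$ is analytic and definable, and $a_t$ depends only on $x,r_0,\ldots,r_{t-1}$. Hence, for any $K$ and any $y=(y_0,\ldots,y_K)\in\R^{K+1}$, the equations
\begin{equation}\label{eq:root}
r_0=e_1,\qquad r_{t+1}=\comb_t\Big(r_t,\;\sum_{j=0}^K y_j\,a_t(j,r)\Big)\quad(0\le t<L)
\end{equation}
determine $r_0,r_1,\ldots,r_L$ in turn. Their unique solution $H(y)$ is a definable function of $y$. If the $y_j$ are non-negative integers, then \eqref{eq:child} and \eqref{eq:root} are exactly the computation of the GNN on $T[y]$, so $H(y)$ is the history of the root of that tree. Since the maps $\comb_t$ are bounded, $H(y)$ lies in a compact box $B$ that depends on neither $K$ nor $y$.

\medskip\noindent\emph{Step 2: the trees.}
Take $K$ and $C$ from Lemma~\ref{lem:exchange}, applied to $\varphi$ and $B$. Then take $n\in\N^K$ from Lemma~\ref{lem:plateau}, applied to $F=H(0,\cdot)$. The trees $T=T[0,n]$ and $T'=T[1,n]$ have depth $2$, differ by one leaf at the root, and satisfy i).

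\medskip\noindent\emph{Step 3: trading the leaf.}
Let $r=H(1,n)\in B$. By the choice of $K$ and $C$, there is $c\in[-C,C]^K$ with
\[
\varphi(0,r)+\sum_{j=1}^K n_j\,\varphi(j,r)=\sum_{j=1}^K(n_j+c_j)\,\varphi(j,r).
\]
Thus $r$, which solves \eqref{eq:root} for $y=(1,n)$, also solves it for $y=(0,n+c)$. By uniqueness,
\[
H(1,n)=H(0,n+c).
\]
By the choice of $n$, the right-hand side is at distance less than $\epsilon$ from $H(0,n)$. The last entries of $H(1,n)$ and $H(0,n)$ are $\xi(s',T')$ and $\xi(s,T)$, which proves ii).
\end{proof}

\section{Discussion and open questions}\label{sec:discussion}

The proof never looks inside the combination functions. It applies whenever they are bounded, analytic and definable in a common o-minimal structure on the real field, so different neurons may have different activations. Analyticity cannot be dropped: the combination functions of \citet{Barcelo}, built from $\CReLU(x)=\min\{1,\max\{0,x\}\}$, are bounded and semialgebraic, and they do express $Q$. What fails for them is Lemma~\ref{lem:exchange}, because the message $\CReLU(1-x)$ vanishes at $x=1,2,\ldots$ but not at $x=0$.

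Our argument gives no bound on the size of the trees. An effective version would complement the results of \citet{KT} on graphs of bounded degree, which are independent of their impossibility theorem and which we have not revisited. We also leave open the case of unbounded analytic combination functions, such as those built from the softplus, where the history need not stay in a compact set.

\appendix

\section{Facts about definable and analytic functions}\label{app:facts}

We quote three standard results.

\medskip\noindent\textbf{O-minimality} \citep{Wilkie}. \emph{For Pfaffian $\sigma$, every definable subset of $\R$ is a finite union of points and intervals.} Consequently, an analytic definable function $\R\to\R$ either has finitely many zeros or is identically zero.

\medskip\noindent\textbf{Cell decomposition} \citep[Chapter~3, Theorem~2.11]{vdD}. \emph{Every partition of $\R^K$ into finitely many definable sets is refined by a cell decomposition.} Here $\R^0$ is a single cell. A cell decomposition of $\R^K$ arises from one of $\R^{K-1}$ by choosing, on each cell $A$, finitely many (possibly no) continuous definable functions $f_1<\cdots<f_k:A\to\R$. The new cells are their graphs and the bands into which these graphs cut $A\times\R$.

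\medskip\noindent\textbf{Krull's intersection theorem.} Let $\mathcal O$ be the ring of germs of real analytic functions at a point $\rho\in\R^p$, and let $M$ be a submodule of $\mathcal O^q$. \emph{If, for every $k$, a germ $f\in\mathcal O^q$ has the same Taylor polynomial of order $k$ as some element of $M$, then $f\in M$.} This is the equality $\bigcap_k\mathfrak m^k(\mathcal O^q/M)=0$ \citep[Corollary~10.19]{AM} for the Noetherian local ring $(\mathcal O,\mathfrak m)$ of convergent power series \citep{Ruiz}.

\section{Proofs of Lemmas~\ref{lem:exchange} and~\ref{lem:plateau}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Fix $\rho\in B$, and let $M\subseteq\mathcal O^q$ be the submodule generated by the germs at $\rho$ of the maps $\varphi(j,\cdot)$, $j\in\N$. Given $k$, let $J(x)$ be the finite vector of Taylor coefficients of order at most $k$ of $\varphi(x,\cdot)$ at $\rho$. If a vector $u$ is orthogonal to $J(1),J(2),\ldots$, then the analytic definable function $x\mapsto\langle u,J(x)\rangle$ has infinitely many zeros, so it also vanishes at $0$. Hence $J(0)$ is a linear combination of finitely many $J(j)$ with $j\in\N$.

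As $k$ was arbitrary, Krull's theorem gives $\varphi(0,\cdot)\in M$. That is, on a neighborhood of $\rho$ we have a finite sum $\varphi(0,r)=\sum_{j\ge1}c_j(r)\,\varphi(j,r)$ with analytic coefficients, and these are bounded once we shrink the neighborhood. Cover $B$ by finitely many such neighborhoods. Let $K$ bound the indices $j$ that occur in these sums, and let $C$ bound the coefficients.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plateau}]
Cover the image of $F$ by finitely many disjoint half-open cubes of side $\epsilon$, and take a cell decomposition of $\R^K$ that refines their preimages. It suffices to show that every cell decomposition of $\R^K$ has a cell containing $n+[-C,C]^K$ for some $n\in\N^K$.

This is trivial for $K=0$. For $K\ge1$, by induction, some cell $A$ of the underlying decomposition of $\R^{K-1}$ contains a cube $n'+[-C,C]^{K-1}$ with $n'\in\N^{K-1}$. The top band over $A$ is either $A\times\R$ or the region above the graph of a continuous function on $A$, and such a function is bounded on that cube. So $n=(n',n_K)$ works for every large integer $n_K$.
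\end{proof}

\section{A shortcut for fast tails}\label{app:fast}

This appendix is not needed for Theorem~\ref{thm:main}. Suppose in addition that $\sigma(z)-\sigma(\pm\infty)=O(|z|^{-p})$ as $z\to\pm\infty$, for both signs and every $p$, as is the case for $\Sigmoid$ and $\tanh$. Then equations \eqref{eq:child} and \eqref{eq:root} reduce the saturation argument of \citet{KT} to an induction about the root alone, and neither lemma is required.

\begin{proof}[Proof of Theorem~\ref{thm:main} for fast tails]
Let $r$ be the history of a root that has $i\in\{0,1\}$ children with no leaves and $m$ children with $k\ge1$ leaves each. Write $u\approx v$ if $u-v=O(m^{-p})$ for every $p$ as $m\to\infty$, with $i$ and $k$ fixed. We find vectors $\rho_0,\ldots,\rho_L$, independent of $i,k,m$, such that $r_t\approx\rho_t$ for both values of $i$ and all large $k$. The theorem follows by fixing a large $k$ and then taking $m$ large.

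Put $\rho_0=e_1$, and suppose that $\rho=(\rho_0,\ldots,\rho_t)$ has been found. As $a_t$ is smooth and ignores the later entries of the history, $a_t(j,r)\approx a_t(j,\rho)$ for $j\in\{0,k\}$. Multiplication by $m$ preserves $\approx$. So in \eqref{eq:root}, each neuron of the first hidden layer of $\comb_t$ receives an input
\[
\approx\ \alpha+i\,\psi(0)+m\,\psi(k),\qquad\text{where }\psi(x)=\langle w,a_t(x,\rho)\rangle
\]
and $\alpha,w$ are independent of $i,k,m$. If $\psi$ is identically zero, the output of the neuron is $\approx\sigma(\alpha)$. Otherwise $\psi$ has finitely many zeros, so $\psi(k)$ has the same nonzero sign for all large $k$, and the output is $\approx\sigma(+\infty)$ or $\approx\sigma(-\infty)$ according to that sign. The remaining layers of $\comb_t$ form a smooth map, so $r_{t+1}\approx\rho_{t+1}$, where $\rho_{t+1}$ is the value of this map at those constants.
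\end{proof}

\end{document}
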